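# Distributed Optimization for Linearly Parameterized High-order Agents: Exponential Convergence and Robustness to Sensor Noise without Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract**: We consider distributed optimization for chains of integrators with matched, linearly parameterized unknown dynamics, where each agent measures the gradient of its cost only at its current output. Tang proved asymptotic convergence for such agents under exact measurements. We construct a switching adaptive controller under which the distance to the optimum is at most an exponentially decaying term plus a multiple of the largest sensor error or disturbance so far. For all bounded perturbations, the inputs are bounded and the parameter estimates change finitely many times. The controller uses no bound on the parameters or the perturbations, and no excitation is assumed. We require regressors that are locally bounded and locally Lipschitz uniformly in time, costs with Lipschitz gradients and a strongly convex sum, exact messages over uniformly jointly strongly connected digraphs, and a small step size. Counterexamples show that, if inputs are to stay bounded, linear parameterization cannot be dropped and the largest past perturbation cannot be replaced by the upper limit of the perturbations.

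## 1 Introduction

In distributed optimization, agents with private cost functions seek to agree on the minimizer of the total cost. When the agents are physical systems, the decision variables are outputs of uncertain high-order dynamics. States and gradients then come from sensors and contain errors.

The embedded design of Tang, Deng and Hong [1] separates this task into an optimal signal generator and local trackers. Tang [2] applied it to integrator chains with linearly parameterized nonlinearities. His main theorem gives asymptotic convergence from real-time gradients, for strongly convex costs with Lipschitz gradients, a connected undirected graph and a small design parameter. Later work covers dynamic uncertainties [3], unknown control directions [4], adaptive backstepping [5], and semi-global output feedback on unbalanced digraphs [6]. To our knowledge, these convergence theorems all assume exact measurements.

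The theorem in [2] gives no rate. Remark 7 of that paper warns that noise or disturbances may defeat the controller, and it suggests a leakage term at the expense of exact convergence. This trade-off is familiar in robust adaptive control [7]. Leakage and fixed dead zones leave a residual error, while projection needs a parameter bound and yields mean-square estimates. Deadzone-adapted disturbance suppression [8] needs no prior bounds, but regulates to a neighborhood fixed in advance. Concurrent learning [9] converges exponentially if the recorded data have full rank, and the $\mu$-modification [10] exploits a splitting of the regressor into excited and unexcited parts. Exponential regulation without excitation is known for exact measurements, through growing gains [11] or event-triggered least squares [12].

This paper removes the trade-off for the agents of [2] and makes two contributions.

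First, under Assumptions 1–3 below and for a small step size, Theorem 1 gives
$$|y_i(t)-y^*|\le C\big(e^{-\lambda t}+\nu(t)\big),\qquad t\ge0,$$
where $\nu(t)$ is the largest state error, gradient error or disturbance up to time $t$. The inputs are bounded, and each tracker eventually runs with fixed gains and a fixed estimate. The constant $C$ depends on bounds for the parameters, initial data and perturbations, which the controller does not know. It depends on the regressors only through their dimension, growth and Lipschitz bounds, so it does not deteriorate as excitation disappears. When $\nu\equiv0$, the problem of [2] is solved with an exponential rate.

Second, Theorem 3 shows that three natural strengthenings are false. One consequence is that a controller which rejects every bounded unknown term exactly must produce an unbounded input under some vanishing noise. Model-free exact tracking, as in [13], therefore cannot give our conclusion.

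Several ingredients are borrowed. The generator is Push-DIGing [14]. Event-triggered least squares with finitely many updates comes from Karafyllis and Krstic [12], whose noise-free design is the closest to our estimator. Inferring an unknown noise level from the best fit to the data goes back to Sokolov [15], for linear discrete-time plants. The volume-doubling exchange rule is the one used for barycentric spanners [16], and nonlinear damping against sensor errors follows [17]. The new step is to calibrate a dead zone from the stored residuals so that each violation enlarges either the span or the volume of the stored data.

Section 2 states the problem, and Section 3 contains the design and its analysis. Examples and conclusions follow in Sections 4 and 5.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\operatorname{osc}x=\max_ix_i-\min_ix_i$, and $\operatorname{sat}s=\max\{-1,\min\{s,1\}\}$. Differential equations and inequalities hold almost everywhere. An edge $(j,i)$ means that agent $j$ sends to agent $i$. In proofs, the value of $C$ may change from line to line.

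## 2 Problem formulation

Consider $N$ agents
$$\begin{aligned}\dot x_{j,i}&=x_{j+1,i},\qquad j=1,\dots,n_i-1,\\ \dot x_{n_i,i}&=\Delta_i(x_i,\theta_i,t)+u_i+d_i(t),\qquad y_i=x_{1,i},\end{aligned}\tag{1}$$
with state $x_i\in\mathbb R^{n_i}$, scalar input $u_i$ and unknown parameter $\theta_i\in\mathbb R^{q_i}$. Agent $i$ has a cost $f_i:\mathbb R\to\mathbb R$ and measures only
$$\hat x_i(t)=x_i(t)+v_i(t),\qquad g_i(t)=\nabla f_i(y_i(t))+w_i(t).$$
The perturbations $v_i,w_i,d_i$ are arbitrary bounded right-continuous signals. Their size up to time $t$ is
$$\nu(t)=\max_i\sup_{0\le s\le t}\max\{\|v_i(s)\|,|w_i(s)|,|d_i(s)|\}.$$

**Assumption 1.** We have $\Delta_i(x,\theta_i,t)=\theta_i^{\mathrm T}p_i(x,t)$, where the known regressor $p_i$ is continuous in $x$ and measurable in $t$. For a known continuous nondecreasing function $\rho$ and all $x,x',t$,
$$\|p_i(x,t)\|\le\rho(\|x\|),\tag{2}$$
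$$\|p_i(x,t)-p_i(x',t)\|\le\rho(\max\{\|x\|,\|x'\|\})\,\|x-x'\|.\tag{3}$$

**Remark 1.** Linear parameterization and (2) form Assumption 1 of [2]. Condition (3) is used only to compare $p_i(x_i,t)$ with $p_i(\hat x_i,t)$. It can be omitted when $v_i\equiv0$.

**Assumption 2.** Each $\nabla f_i$ is $\bar l$-Lipschitz, and $\frac1N\sum_if_i$ is $\underline l$-strongly convex for some $\underline l>0$.

Let $y^*$ be the minimizer of $f=\sum_if_i$, and put $x_i^*=(y^*,0,\dots,0)^{\mathrm T}\in\mathbb R^{n_i}$. At each integer time $k$ the agents exchange exact messages over a digraph $\mathcal G(k)$, and agent $j$ knows its out-degree $o_j(k)$.

**Assumption 3.** For some integer $Q$, the union of any $Q$ consecutive graphs $\mathcal G(k)$ is strongly connected.

The costs and graphs of [2] satisfy Assumptions 2 and 3.

**Problem 1.** Find a distributed controller such that, for all parameters, initial states and bounded perturbations,

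1) the states and inputs are bounded on $[0,\infty)$;

2) for some $C,\lambda>0$ and every $i$,
$$\|x_i(t)-x_i^*\|\le C\big(e^{-\lambda t}+\nu(t)\big),\qquad t\ge0,\tag{4}$$
with constants that are uniform over bounded sets of parameters, initial states and perturbations.

## 3 Main Results

We first describe the controller and prove that it solves Problem 1. We then discuss the parameter estimates and the limits of the result.

### 3.1 Embedded Control Design

Put $a_{ij}(k)=1/(1+o_j(k))$ if $i=j$ or $(j,i)$ is an edge of $\mathcal G(k)$, and $a_{ij}(k)=0$ otherwise. The generator is the algorithm of [14], driven by measured gradients:
$$\begin{aligned}
m_i^{k+1}&=\sum_ja_{ij}(k)m_j^k,& m_i^0&=1,\\
r_i^{k+1}&=\frac1{m_i^{k+1}}\sum_ja_{ij}(k)\big(m_j^kr_j^k-\alpha z_j^k\big),& r_i^0&=0,\\
z_i^{k+1}&=\sum_ja_{ij}(k)z_j^k+g_i(k+1)-g_i(k),& z_i^0&=g_i(0).
\end{aligned}\tag{5}$$
We need the following perturbed form of its convergence theorem.

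**Lemma 1.** *Under Assumptions 2 and 3 there is $\alpha^*\in(0,1/(2\underline l)]$, depending only on $N,Q,\underline l,\bar l$, with the following property. Let $0<\alpha\le\alpha^*$, $\lambda=\alpha\underline l/2$, $G=\max_i|\nabla f_i(0)|$ and $E_k=\max_i|g_i(k)-\nabla f_i(r_i^k)|$. Then*
$$|r_i^k-y^*|+|r_i^{k+1}-y^*|+|z_i^k|\le C\Big(Ge^{-\lambda k}+\sum_{j=0}^ke^{-\lambda(k-j)}E_j\Big),$$
*where $C$ depends only on $N,Q,\underline l,\bar l,\alpha$.*

**Proof.** The matrices $A_k=[a_{ij}(k)]$ are column stochastic, so $\sum_im_i^k=N$ and $\sum_iz_i^k=\sum_ig_i(k)$. Their diagonals are positive and their nonzero entries are at least $1/N$. By Assumption 3, a product of $NQ$ consecutive ones has all entries at least $\delta=N^{-NQ}$. It follows that $\delta\le m_i^k\le N$.

Let $M_k=\operatorname{diag}(m^k)$, $P_k=M_{k+1}^{-1}A_kM_k$ and $h^k=M_k^{-1}z^k$. Then
$$r^{k+1}=P_k(r^k-\alpha h^k),\qquad h^{k+1}=P_kh^k+M_{k+1}^{-1}\big(g(k+1)-g(k)\big).$$
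Each $P_k$ is row stochastic. A product of $NQ$ consecutive ones has entries at least $\delta^2/N$, so it contracts $\operatorname{osc}$ by the factor $1-\delta^2$. Choose $\mu\in(0,1)$ with $\mu^{NQ}\ge1-\delta^2$, and define the seminorms
$$|x|_k=\sup_{j\ge0}\mu^{-j}\operatorname{osc}(P_{k+j-1}\cdots P_kx).$$
They satisfy $\operatorname{osc}x\le|x|_k\le\mu^{-NQ}\operatorname{osc}x$ and $|P_kx|_{k+1}\le\mu|x|_k$.

The weighted means $\bar r^k=\frac1N\sum_im_i^kr_i^k$ and $\bar g^k=\frac1N\sum_im_i^kh_i^k=\frac1N\sum_ig_i(k)$ obey $\bar r^{k+1}=\bar r^k-\alpha\bar g^k$. Set $a_k=|\bar r^k-y^*|$, $b_k=|r^k|_k$ and $c_k=|h^k|_k$. Then $|\bar g^k-\nabla f(\bar r^k)/N|\le\bar lb_k+E_k$, and
$$\|h^k\|_\infty\le c_k+\bar l(a_k+b_k)+E_k,\qquad \|r^{k+1}-r^k\|_\infty\le b_k+\alpha\|h^k\|_\infty.\tag{6}$$
Also $\|g(k+1)-g(k)\|_\infty\le\bar l\|r^{k+1}-r^k\|_\infty+E_k+E_{k+1}$. For $\alpha\le\min\{1,1/\bar l\}$ we obtain
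$$\begin{aligned}
a_{k+1}&\le(1-\alpha\underline l)a_k+\alpha(\bar lb_k+E_k),\\
b_{k+1}&\le\mu b_k+\alpha c_k,\\
c_{k+1}&\le\mu c_k+C_0(\alpha a_k+b_k+\alpha c_k+E_k+E_{k+1}),
\end{aligned}$$
with $C_0$ independent of $\alpha$.

Fix $\beta>0$ with $\beta C_0\le\frac12\min\{\underline l,1-\mu\}$, and let $W_k=a_k+b_k+\beta c_k$. In the resulting bound for $W_{k+1}$, the coefficients of $a_k$, $b_k$ and $\beta c_k$ are at most
$$1-\lambda,\qquad \tfrac{1+\mu}2+\alpha\bar l,\qquad \mu+\alpha(C_0+1/\beta).$$
For small $\alpha$ this gives $W_{k+1}\le(1-\lambda)W_k+C(E_k+E_{k+1})$. Since $W_0\le C(G+E_0)$, iteration and (6) prove the lemma. ∎

From now on we describe one agent and omit the index $i$. The value $r^{k+1}$ is available at time $k$. On the window $[k,k+1)$ the reference is
$$r(t)=r^k+\chi(t-k)(r^{k+1}-r^k),\tag{7}$$
where $\chi$ is the polynomial of degree $2n+1$ with $\chi(0)=0$ and $\chi(1)=1$ whose first $n$ derivatives vanish at $0$ and $1$. Put
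$$\xi=y-r,\qquad \hat\xi_j=\hat x_{j+1}-r^{(j)},\qquad S=\sum_{j=0}^{n-1}\binom{n-1}j\xi^{(j)},\qquad \hat S=\sum_{j=0}^{n-1}\binom{n-1}j\hat\xi_j,$$
and write $\hat p(t)=p(\hat x(t),t)$.

Fix a nondecreasing sequence $K_k\ge1$ that tends to infinity, however slowly. On $[k,k+1)$ the input is
$$u=r^{(n)}-\sum_{j=0}^{n-1}\binom nj\hat\xi_j-\rho(2\|\hat x\|)\hat S-u^a,\qquad
u^a=\begin{cases}\hat\theta^{\mathrm T}\hat p+|\hat\theta^{\mathrm T}\hat p|\,\hat S,&t<\tau_k,\\ K_k\operatorname{sat}(e^k\hat S),&t\ge\tau_k.\end{cases}\tag{8}$$
We call the two cases the *nominal mode* and the *guard mode*.

To define $\hat\theta$ and $\tau_k$, the agent keeps a list of linearly independent vectors $\psi_l=(\Phi_l,Y_l)\in\mathbb R^q\times\mathbb R$, initially empty. The estimate $\hat\theta$ is the minimum-norm minimizer of $\vartheta\mapsto\sum_l(Y_l-\vartheta^{\mathrm T}\Phi_l)^2$, and
$$\sigma=\sum_l|Y_l-\hat\theta^{\mathrm T}\Phi_l|.$$
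Both are zero for the empty list. During the window the agent computes
$$\Phi(t)=\int_k^t\hat p\,ds,\qquad Y(t)=\hat x_n(t)-\hat x_n(k)-\int_k^tu\,ds,$$
and applies three rules.

1. If $\|\hat\theta\|>K_k$, then $\tau_k=k$ and the list is unchanged.
2. Otherwise, $\tau_k$ is the first $t\in[k,k+1)$ at which
$$|Y(t)-\hat\theta^{\mathrm T}\Phi(t)|\ge2\sigma+e^{-k}.\tag{9}$$
This event is an *alarm*. If there is none, then $\tau_k=k+1$.
3. After an alarm, the list is updated at time $k+1$ with $\psi=(\Phi(\tau_k),Y(\tau_k))$. If $\psi$ is outside the span of the list, it is appended. Otherwise $\psi=\sum_lc_l\psi_l$, and $\psi$ replaces a vector $\psi_l$ with largest $|c_l|$.

The first time in (9) is attained because its left side is right-continuous. The list never holds more than $q+1$ vectors.

**Lemma 2.** *The rules keep the list linearly independent and have the following properties.*

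*(a) If all stored vectors satisfy $|Y_l-\theta^{\mathrm T}\Phi_l|\le\eta$, then $\sigma\le(q+1)\eta$.*

*(b) If the vectors recorded at alarms form a bounded set, there are finitely many alarms.*

*(c) If all recorded vectors satisfy $Y=\theta^{\mathrm T}\Phi$, there are at most $q$ alarms and $\|\hat\theta\|\le\|\theta\|$.*

**Proof.** Suppose an alarm vector has the form $\psi=\sum_lc_l\psi_l$. The residual $Y-\hat\theta^{\mathrm T}\Phi$ is linear in $\psi$, so (9) gives
$$2\sigma<\sigma\max_l|c_l|.$$
Hence $\sigma>0$ and $\max_l|c_l|>2$. The replacement therefore preserves independence and more than doubles the volume of the parallelepiped spanned by the list, measured in its own span.

For (a), the Cauchy–Schwarz inequality and the optimality of $\hat\theta$ give
$$\sigma^2\le(q+1)\sum_l(Y_l-\theta^{\mathrm T}\Phi_l)^2\le(q+1)^2\eta^2.$$

For (b), at most $q+1$ alarms append a vector. After the last of these the volume is positive, and every further alarm at least doubles it. The volume is bounded by Hadamard's inequality, so the alarms stop.

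In case (c), part (a) gives $\sigma=0$, so every alarm appends a vector. These vectors lie in a subspace of dimension $q$. Finally, $\theta$ itself minimizes the least-squares criterion, so $\|\hat\theta\|\le\|\theta\|$. ∎

**Remark 2.** A classical dead zone must be wider than the noise. Here $\sigma/(q+1)$ is a lower bound for the noise in the regression, so the agent never assumes more noise than it has evidence for. Parameter drift is stopped by the volume argument.

### 3.2 Solvability Analysis

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $0<\alpha\le\alpha^*$ and $\lambda=\alpha\underline l/2$, and apply (5), (7), (8) with rules 1–3. For every $R\ge1$ there is a constant $C$ such that, whenever*
$$\|\theta_i\|,\ \|x_i(0)\|,\ |\nabla f_i(0)|,\ \nu(\infty)\le R\qquad\text{for all }i,\tag{10}$$
*every maximal solution exists on $[0,\infty)$ and has the following properties.*

*(i) The estimate (4) holds.*

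*(ii) Each agent has finitely many alarms. After a finite time, which may depend on the solution, it stays in the nominal mode with constant $\hat\theta_i$. The inputs, estimates and generator variables are bounded. Moreover, $|u_i(t)|\le CK_{\lfloor t\rfloor}$ for all $t$.*

*(iii) If $\nu\equiv0$, agent $i$ has at most $q_i$ alarms and $\|\hat\theta_i\|\le\|\theta_i\|$.*

*The controller does not depend on $R$. The constant $C$ depends only on $R,\rho,N,Q,\underline l,\bar l,\alpha$, the dimensions $n_i,q_i$, and the sequence $(K_k)$.*

**Proof.** Since $\dot S+S=(\frac d{dt}+1)^n\xi$, equations (1) and (8) give
$$\dot S=-S+\theta^{\mathrm T}p(x,t)+\tilde d-\rho(2\|\hat x\|)\hat S-u^a,\qquad \tilde d=d-\sum_{j=0}^{n-1}\binom njv_{j+1},\tag{11}$$
where $v_j$ is the $j$th component of this agent's state error. We have
$$|\tilde d(t)|\le2^n\nu(t),\qquad |\hat S(t)-S(t)|\le2^n\nu(t).\tag{12}$$
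The stable equation $(\frac d{dt}+1)^{n-1}\xi=S$ also yields
$$\max_{0\le j<n}|\xi^{(j)}(t)|\le C\Big(e^{-t/2}+\sup_{s\le t}e^{-(t-s)/2}|S(s)|\Big).\tag{13}$$

*Step 1: bounds that do not involve the estimator.* Suppose $|S|\ge(2^n+1)R$. Then $\hat S$ has the sign of $S$, and $|\hat S|\ge R\ge1$. Thus $u^a\operatorname{sgn}S\ge0$ in both modes. Because $\|x\|\le\|\hat x\|+R$, condition (2) gives
$$|\theta^{\mathrm T}p(x,t)|\le R\rho(2\|\hat x\|)+R\rho(2R).$$
The damping term in (11) dominates the first summand, so
$$\tfrac d{dt}|S|\le-|S|+R\rho(2R)+2^nR.$$
Since $|S(0)|\le2^nR$, it follows that
$$|S(t)|\le\big(2^n+1+\rho(2R)\big)R\tag{14}$$
on the interval of existence, whatever $r$ and $\hat\theta$ are.

On each window, $r$ is a polynomial and each agent switches at most once. Hence (13) and (14) exclude finite escape, and the solution exists on $[0,\infty)$. Next,
$$E_k\le\bar l\max_i|\xi_i(k)|+\nu(k),\tag{15}$$
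so $E_k\le C$. Lemma 1 bounds the generator variables, and (7) then bounds $r,\dots,r^{(n)}$. Thus $\|x\|,\|\hat x\|\le X$ for a constant $X$ that depends only on the quantities listed in the theorem. The nominal mode is used only when $\|\hat\theta\|\le K_k$, so (8) gives $|u(t)|\le CK_{\lfloor t\rfloor}$.

*Step 2: adaptation stops.* Integrating (1), for $t\in[k,k+1)$ we get
$$Y(t)=\int_k^t\big(\theta^{\mathrm T}p(x,s)+d\big)ds+v_n(t)-v_n(k).\tag{16}$$
By (3),
$$|Y(t)-\theta^{\mathrm T}\Phi(t)|\le\big(3+R\rho(X)\big)\nu(t).\tag{17}$$
Since $\|\Phi\|\le\rho(X)$, the recorded vectors form a bounded set. Lemma 2 shows that there are finitely many alarms and that
$$\sigma\le C\nu(t)\quad\text{at each time }t.\tag{18}$$
After the last update, $\hat\theta$ is constant, and eventually $K_k\ge\|\hat\theta\|$. From then on $\tau_k=k+1$, so $u$ is bounded. This proves (ii). Part (iii) follows from (17) and Lemma 2(c).

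*Step 3: the tracking error on one window.* On $[k,\tau_k)$ define
$$I(t)=\int_k^t\big(\theta^{\mathrm T}p(x,s)+\tilde d-\hat\theta^{\mathrm T}\hat p\big)ds.$$
By (16), $I$ differs from $Y-\hat\theta^{\mathrm T}\Phi$ by at most $C\nu(t)$. No alarm has yet occurred in this window, so (9) and (18) give
$$|I(t)|\le C\nu(t)+e^{-k}.$$
Put $\gamma=\rho(2\|\hat x\|)+|\hat\theta^{\mathrm T}\hat p|\ge0$ and $Z=S-I$. Equation (11) becomes
$$\dot Z=-(1+\gamma)(Z-\zeta),\qquad \zeta=-I-\frac\gamma{1+\gamma}(\hat S-S).$$
Variation of constants gives $|Z(t)|\le e^{-(t-k)}|S(k)|+\sup_{[k,t]}|\zeta|$, however large $\gamma$ is. Using (12) and the continuity of $S$, we obtain
$$|S(t)|\le e^{-(t-k)}|S(k)|+C\big(\nu(t)+e^{-k}\big)\tag{19}$$
on $[k,\tau_k]$.

Let $k_0$ be the first index with $K_{k_0}\ge R\rho(X)+2^nR$. Take $k\ge k_0$ and $t\in[\tau_k,k+1]$. If $s\in[\tau_k,t)$ and $|S(s)|>2^n\nu(t)+e^{-k}$, then $u^a(s)=K_k\operatorname{sgn}S(s)$. At such times (11) gives $\frac d{ds}|S|\le-|S|$. Therefore
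$$|S(t)|\le e^{-(t-\tau_k)}|S(\tau_k)|+2^n\nu(t)+e^{-k}.$$
Thus, for $k\ge k_0$, (19) holds on all of $[k,k+1]$.

*Step 4: the whole network.* Iterate (19) from $k_0$, and use (14) for $t\le k_0$. Since $\nu$ is nondecreasing,
$$|S(t)|\le C\big(e^{-t/2}+\nu(t)\big).$$
By (13), the same bound holds for $\xi,\dots,\xi^{(n-1)}$. Then (15) gives $E_k\le C(e^{-k/2}+\nu(k))$. As $\lambda\le1/4$, Lemma 1 yields
$$|r^k-y^*|+|r^{k+1}-y^*|\le C\big(e^{-\lambda k}+\nu(k)\big).$$
By (7), this also bounds $r-y^*$ and its first $n$ derivatives on $[k,k+1]$. Adding the tracking errors proves (4). ∎

**Remark 3.** By Remark 1, the case $\nu\equiv0$ applies to the agents, costs and graphs of [2, Theorem 1] and makes the convergence exponential. The step size $\alpha$ depends on global constants, as does the small parameter in [2]. Unlike the controller there, ours switches and uses a common clock.

**Remark 4.** The agent injects no probing signal and needs only the present value of its regressor. A direction of $\theta$ may be excited weakly, late or never, and (4) holds with the same constant in each case. Using the guard mode permanently would also give (4). However, that controller would reject every bounded unknown term, so Theorem 3(a) below shows that its input can be unbounded.

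### 3.3 Parameter Convergence

Excitation is needed only to identify the parameters. Along a solution, define
$$\kappa_i=\inf_{\|a\|=1}\ \limsup_{t\to\infty}|a^{\mathrm T}\Phi_i(t)|.$$
The condition $\kappa_i>0$ allows arbitrarily long gaps between the times at which a direction is excited.

**Theorem 2.** *Under the hypotheses of Theorem 1, the final value $\hat\theta_i^\infty$ of the estimate satisfies $\kappa_i\|\hat\theta_i^\infty-\theta_i\|\le C\nu(\infty)$. In particular, if $\kappa_i>0$ and $\nu\equiv0$, then $\hat\theta_i=\theta_i$ after a finite time.*

**Proof.** For large $k$, inequality (9) fails throughout $[k,k+1)$. Together with (17) and (18), this gives $|(\hat\theta_i^\infty-\theta_i)^{\mathrm T}\Phi_i(t)|\le C\nu(\infty)+e^{-k}$. Take the upper limit. ∎

### 3.4 Limits of Robustness

In this subsection $n_i=1$ and $f_i(y)=(y-c)^2/2$ for all $i$, with $c\in[0,1]$ unknown. Only agent 1 has unknown dynamics, with a scalar parameter $\theta$.

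A *controller* is any deterministic causal rule, possibly centralized, that produces the inputs from the measurements and gives unique closed-loop solutions on every interval $[0,T)$. It may depend on the function $\Delta_1$. We call it *exact* if all outputs tend to $c$ whenever $\nu\equiv0$.

The term linear in $\nu$ in (4) is unavoidable, since a common constant gradient error cannot be distinguished from a shift of $c$. The next theorem gives three further limits.

**Theorem 3.**

*(a) There is a function $\Delta_1(\theta,t)$, zero for $\theta=0$ and locally Lipschitz in $\theta$ uniformly in $t$, for which every exact controller produces an unbounded input under some bounded perturbation that tends to zero.*

*(b) There is a scalar regressor satisfying Assumption 1 with the following property. Suppose a controller admits, for every $R$, a constant $C_R$ such that (10) implies*
$$\limsup_{t\to\infty}|y_1(t)-c|\le C_R\limsup_{t\to\infty}\max_i\max\{|v_i(t)|,|w_i(t)|,|d_i(t)|\}.\tag{20}$$
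*Then it produces an unbounded input under some bounded perturbation that tends to zero.*

*(c) Let $k\ge1$ and $p_1=\cos(4^kt)$. Every exact controller has $\operatorname{ess\,sup}|u_1|\ge k/2$ for $\theta=c=0$, zero initial states and some perturbation with $\nu(\infty)=k4^{-k}$. Hence the factor $K_{\lfloor t\rfloor}$ in Theorem 1(ii) cannot be removed.*

**Proof.** Let $\mathbf T=(T_1,\dots,T_k)$ be an increasing sequence of multiples of $2\pi$ with $T_1=0$, and put $T_{k+1}=\infty$. Given numbers $c_j$, define
$$v(t)=j4^{-j}\sin(4^jt),\qquad b(t)=c_j\qquad\text{for }t\in[T_j,T_{j+1}).$$
The function $v$ is Lipschitz.

By *experiment $\mathbf T$* we mean the closed loop with $\theta=c=0$, zero initial states, $d_i=0$, $v_1=v$, $v_i=0$ for $i>1$, and $w_i=v_i-b$. Its measurements satisfy
$$\dot{\hat x}_i=u_i+\dot v_i,\qquad g_i=\hat x_i-b.\tag{21}$$

Suppose $\hat x_1$ converges in this experiment. Between a late minimum of $v$ and the next maximum, $v$ increases by $2k4^{-k}$ in time $\pi4^{-k}$. By (21), the mean of $u_1$ over these intervals tends to $-2k/\pi$. Thus
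$$|u_1|\ge k/2\quad\text{on a bounded set of positive measure.}\tag{22}$$

Suppose now that this convergence holds for every sufficiently long $\mathbf T$. Extend $\mathbf T$ indefinitely, each time choosing the next entry beyond the set in (22). The limiting perturbation is bounded and tends to zero, provided $c_j\to0$. By causality, its input satisfies (22) for all large $k$ and is unbounded. For (a) and (b) it remains to prove the convergence of $\hat x_1$.

(a) Take $c_j=0$. There are countably many finite sequences $\mathbf T$. Enumerate the corresponding bounded functions $\dot v$ as $\Delta_1(1,\cdot),\Delta_1(2,\cdot),\dots$. Set $\Delta_1=0$ for $\theta\le0$, and interpolate linearly between integers. By (21), $\hat x$ is the state of an unperturbed closed loop for an integer value of $\theta$. Exactness gives $\hat x_1\to0$.

(b) Take $c_j=2^{-j}$. Let $\beta_j(y)$ equal $4^{-j}$ for $|y-c_j|\le c_j/8$, vanish for $|y-c_j|\ge c_j/4$, and be linear in between. These functions have disjoint supports and slopes at most $4$ in absolute value. Hence
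$$p_1(y,t)=\sum_{j\ge1}\beta_j(y)\cos(4^jt)$$
satisfies Assumption 1. We interpret experiment $\mathbf T$ in two ways.

First, it is a solution for $\theta=0$, $c=c_k$ and gradient errors $w_i=v_i-b+c_k$. These data satisfy (10) with $R=1$. So (20) gives
$$\limsup_{t\to\infty}|\hat x_1-c_k|\le(C_1+1)k4^{-k}<c_k/8$$
for all large $k$. For such $k$, we have $p_1(\hat x_1(t),t)=4^{-k}\cos(4^kt)$ at all late times.

Second, by (21), $\hat x$ is the true state of a solution for $\theta=k4^k$ and $c=c_k$, with exact state measurements and
$$w_i=c_k-b,\qquad d_1=\dot v-\theta p_1(\hat x_1,t),$$
where $\dot v$ is the right derivative. These perturbations are bounded and eventually zero. Applying (20) again gives $\hat x_1\to c_k$.

(c) Run the experiment with $v=k4^{-k}\sin(4^kt)$ and $b=0$ for all $t$. By (21), $\hat x$ is the state of the unperturbed closed loop with $\theta=k$. It converges, so (22) holds. All these regressors satisfy Assumption 1 with $\rho\equiv1$, and all the data satisfy (10) with $R=1$. ∎

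## 4 Examples

The examples are analytical, and no numerical simulation is reported. The first two show that the controller of [2] has neither of the two main properties in Theorem 1.

Take identical first-order agents with $f_i(y)=y^2/2$, identical perturbations and zero initial conditions. The coupling terms vanish, and that controller, with gain $k_1=-1$ and any $\varepsilon>0$, reads
$$u=-\hat\theta\hat p-(\hat x-r)/\varepsilon,\qquad \dot{\hat\theta}=\hat p\,(\hat x-r),\qquad \dot r=-g.$$

*Example 1 (no exponential rate).* Let $\nu\equiv0$, $\theta=1$ and $p=\delta/(1+t)$. With $\bar\theta=\theta-\hat\theta$, the closed loop is
$$\dot y=\bar\theta p-(y-r)/\varepsilon,\qquad \dot r=-y.$$
This stable linear system has a finite $L^2$ gain $\Gamma$ from $\bar\theta p$ to $y-r$. The adaptation law then gives $|\bar\theta(t)-1|\le\Gamma\delta^2\sup_{s\le t}|\bar\theta(s)|$. Choose $\delta>0$ with $\Gamma\delta^2\le1/3$. Then $1/2\le\bar\theta\le3/2$, and $y,r\to0$.

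If $y$ decayed exponentially, so would $r$, and $\int_0^t\bar\theta p\,ds$ would be bounded. This is impossible because $\bar\theta p\ge\delta/(2+2t)$.

*Example 2 (unbounded input under small noise).* Let $p(y,t)=y$, $\theta=0$ and $d=0$, and fix any $a>0$. Choose the errors so that $g\equiv0$ and $\hat x=\pm a$. Specifically, keep $\hat x=a$ until $y=-a$, then $\hat x=-a$ until $y=a$, and repeat. Then $\nu(\infty)\le2a$, while
$$r\equiv0,\qquad \hat\theta=a^2t,\qquad |u|=a(a^2t+1/\varepsilon)\to\infty.$$

Both plants satisfy Assumption 1. For them, the controller of Theorem 1 converges exponentially without noise and has bounded inputs under every bounded perturbation.

*Example 3 (Van der Pol agents).* The network simulated in [2] has
$$p_i=\big(-x_{1,i},\ (1-x_{1,i}^2)x_{2,i},\ \sin t,\ \cos t\big)^{\mathrm T}.$$
Assumption 1 holds with $\rho(s)=2(1+s)^3$. The second component vanishes at $x_i^*$, so persistent excitation fails along every solution that converges to the optimum. Theorem 1 nevertheless gives (4) for all oscillator coefficients, disturbance amplitudes and bounded sensor errors.

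## 5 Conclusions

For integrator chains with matched, linearly parameterized uncertainty satisfying Assumptions 1–3, one distributed controller with a small step size gives exponential convergence without noise and an error proportional to the noise otherwise. It keeps the inputs bounded and needs neither excitation nor bounds on the parameters or perturbations. With bounded inputs, the result extends neither to general nonlinear parameterizations nor to an estimate that forgets past noise. Errors in the messages, unknown input gains and unmatched uncertainties are not treated here.
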